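# Variance reduction with one gradient per sample per pass and nearly linear memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction methods for finite sums keep a table of gradients, as SAGA does, or evaluate each drawn sample twice, as SVRG does. We ask what is possible with neither. We consider $n$ smooth convex functions on $\mathbb R^d$ whose average is strongly convex with condition number $\kappa\le n$, and algorithms that evaluate each gradient at most once per pass. Nesterov's method takes $\tilde O(\sqrt\kappa)$ passes. We propose a linearly convergent algorithm that takes $\tilde O(\kappa^{2/5})$ passes with $\tilde O(d+\kappa^{1/5})$ bits of working memory. It chooses the order of the samples, rereads a random seed that is not counted as memory, and uses a decoding step that is not known to be efficient. A polynomial-time version takes $\tilde O(\kappa^{3/7})$ passes. In sufficiently high dimension we also prove two lower bounds. Linear-span methods with $m$ stored vectors, including conjugate gradient methods, need $\Omega(\sqrt\kappa/m)$ passes. Arbitrary algorithms with $md$ bits, $m\ge1$, need $\Omega(\kappa^{1/3}/m)$ passes. Thus the optimal exponent for nearly linear memory lies between $1/3$ and $2/5$.

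**Keywords** Empirical risk minimization · Variance reduction · Time–space trade-off · Linear convergence

## 1 Introduction

Training a model on $n$ samples usually leads to the empirical risk minimization problem

$$\min_{\omega\in\mathbb R^d} f(\omega)=\frac1n\sum_{i=1}^n f_i(\omega). \tag{1}$$

In this paper each $f_i$ is convex with a $\Lambda$-Lipschitz gradient, $f$ is $\lambda$-strongly convex, and $\kappa=\Lambda/\lambda$. We study linear convergence. The notation $\tilde O$ hides powers of logarithms of the accuracy and of the problem parameters.

Full gradient descent reads each sample once per pass and stores a few vectors. Nesterov's acceleration [2] keeps both properties and takes $\tilde O(\sqrt\kappa)$ passes. Stochastic gradient descent (SGD) [3] is equally economical, but in general it converges sublinearly.

For $n\ge\kappa$, variance reduction lowers the cost to the equivalent of $\tilde O(1)$ passes, and it pays for this in one of two ways. SAG [4] and SAGA [5] store a gradient for every sample. SVRG [6] recomputes that gradient at a reference point whenever the sample is drawn. The limited-memory method of Raj and Stich [7] and the reshuffled SVRG methods of [8] also recompute it.

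Stochastic conjugate gradient methods face the same choice. CGVR [9] follows SVRG. The SCGA algorithm of Kou and Yang [1] follows SAGA, with the stated aim of trading space for time. Their comparison raises the question studied here: *with neither a table nor a second evaluation, can any algorithm take fewer passes than Nesterov's method?*

We prove three results in the model of Sect. 2, where an algorithm may choose the sample order and reread its random seed.

1. For $n\ge\kappa$, the answer is yes. With $\tilde O(d+\kappa^{1/5})$ bits, $\tilde O(\kappa^{2/5})$ passes suffice. In polynomial time, $\tilde O(\kappa^{3/7})$ passes suffice (Theorem 1).
2. In high dimension, every algorithm with $\tilde O(d)$ bits needs $\kappa^{1/3}$ passes, up to logarithms (Theorem 2).
3. In high dimension, a method that only forms linear combinations of gradients and carries $m$ vectors between passes needs $\Omega(\sqrt\kappa/m)$ passes (Theorem 3). Hence no choice of step sizes or conjugate parameters achieves the first result with so little memory.

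To our knowledge, Theorem 1 is the first polynomial improvement on $\sqrt\kappa$ under these restrictions. We do not determine the optimal exponent.

**Table 1** Costs for $n\ge\kappa$, without logarithms. In the first two rows, a pass means $n$ gradient evaluations.

| Algorithm | Gradients per drawn sample | Memory in bits | Passes |
|---|---|---|---|
| SAG, SAGA | 1 | $nd$ | $1$ |
| SVRG | 2 | $d$ | $1$ |
| Nesterov's method | 1 | $d$ | $\kappa^{1/2}$ |
| This paper, Option I | 1 | $d+\kappa^{1/7}$ | $\kappa^{3/7}$ |
| This paper, Option II | 1 | $d+\kappa^{1/5}$ | $\kappa^{2/5}$ |

Earlier lower bounds concern other restrictions. Woodworth and Srebro [10] allow unlimited memory and repeated queries. Arjevani et al. [11] hide the sample indices. Safran and Shamir [12] analyze shuffled SGD. The memory lower bounds in [13, 14] concern a single nonsmooth function.

Our algorithm uses coding with side information [15], which Davies et al. [16] applied to the communication of gradients. It also combines randomized smoothing [17] with accelerated proximal steps [18], a combination used for parallel optimization in [19]. The new ingredient is a pair of passes that share their coding noise, so that the noise cancels. It allows a table entry to be replaced by a tag of much less than one bit per coordinate.

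Section 2 recalls SAGA and defines the model. Section 3 presents the algorithm and its analysis. Section 4 proves the lower bounds, and Sect. 5 concludes.

## 2 Brief review of SAGA and the computational model

For a mini-batch $S$, the gradient estimate in SAGA and SCGA has the form

$$g=\frac1{|S|}\sum_{i\in S}\nabla f_i(\omega)-\frac1{|S|}\sum_{i\in S}\nabla f_i(\omega_{[i]})+\frac1n\sum_{i=1}^n\nabla f_i(\omega_{[i]}), \tag{2}$$

where $\omega_{[i]}$ is the point at which sample $i$ was last evaluated. The last term is a single vector. The middle term is the one that must be stored or recomputed. The following model charges for storage and forbids recomputation within a pass.

**Definition 1** A *$B$-bit incremental algorithm* works in passes of $n$ time slots, and its state between slots is a string of $B$ bits. In each slot it either stays idle, or uses its state to choose an index $i$ and a point $\omega$ and receives $\nabla f_i(\omega)$. It then updates its state. No index may be chosen twice in one pass. The output is a function of the final state. All these maps are measurable and may depend on the time, on the problem parameters, and on a read-only random seed that is not counted in $B$.

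## 3 A new variance reduction algorithm

Our algorithm visits the same mini-batches in two consecutive passes. In the first pass it forms a very noisy copy of each mini-batch gradient and keeps only a short tag of that copy. In the second pass it recovers the same copy from the tag and the new gradient.

Both passes add the noise to their query points. The difference of the two trajectories therefore performs gradient steps in which the additive noise has cancelled. The noise still shifts the points where gradients are evaluated, and we control this effect by treating it as part of a randomized smoothing. We call the method the tagged replay gradient algorithm (TRGA).

### 3.1 The framework of the new algorithm

In this section $\kappa$ exceeds a sufficiently large absolute constant. Otherwise full gradient descent already satisfies Theorem 1.

Let $K$ be the largest power of two not exceeding $\kappa^{1/7}$ (Option I) or $\kappa^{1/5}$ (Option II), and set

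$$\tau_0=\frac\Lambda K,\qquad \gamma=\frac1{2K},\qquad q=\sqrt{\frac\kappa K}, \tag{3}$$

$$\theta=\frac1{250(\log_2K+3)},\qquad T=\lceil 2K\ln(K/\theta)\rceil,\qquad M=\lceil KT/\theta^2\rceil. \tag{4}$$

Thus $T=\tilde O(K)$ and $M=\tilde O(K^2)$. Let $\omega_*$ minimize $f$ and let $f_*=f(\omega_*)$. The algorithm works in stages, each of which halves an upper bound $\Delta$ on $f(\omega)-f_*$. Within a stage, set

$$s=\sqrt{\frac{\Delta}{8\Lambda M}},\qquad r_0=\begin{cases}s&\text{(Option I)},\\ s\sqrt K&\text{(Option II)},\end{cases}\qquad \rho=\frac{\sqrt{\lambda\Delta}}{900\,\tau_0}. \tag{5}$$

The options use different codes. The first combines dithered rounding [20] with syndrome decoding [21]. The second uses correlated sampling [22, 23].

**Lemma 1** *There are a distribution $\mathcal D$ on $\mathbb R^d$, with mean zero and second moment $s^2$, and a random code with the following properties. The encoder maps $a\in\mathbb R^d$ to a vector $Z$ and a tag of $O((d/K+\log T)\log 2d)$ bits.*

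*(i) For each fixed $a$, the vector $Z-a$ has distribution $\mathcal D$.*

*(ii) For fixed $a,a'$ with $\|a-a'\|\le21r_0/K$, the decoder recovers $Z$ from $a'$ and the tag, except with probability at most $1/(100T)$.*

*For Option I, encoding and decoding take polynomial time.*

**Proof** *Option I.* Let $h=s\sqrt{12/d}$ and let $U$ be uniform on $[0,1]^d$. Define, coordinatewise,

$$k(a)=\lfloor a/h+U\rfloor,\qquad Z=h\,(k(a)-U+1/2).$$

Then $Z-a$ is uniform on $[-h/2,h/2]^d$, which proves (i).

The number of nonzero entries of $k(a)-k(a')$ is a sum of independent indicators with mean at most $\|a-a'\|_1/h\le7d/K$. By the Chernoff bound, it exceeds $w=\lceil13d/K+\ln(100T)\rceil$ with probability at most $1/(100T)$. Each entry has absolute value at most $d+1$.

Choose a prime $p\in(2d+2,4d+4]$. The tag consists of the sums $\sum_jk_j(a)j^l \bmod p$ for $0\le l<2w$. The decoder subtracts the same sums for $k(a')$. It obtains $2w$ Reed–Solomon syndromes of $k(a)-k(a')$, from which a vector with at most $w$ nonzero entries is recovered in polynomial time [21].

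*Option II.* Let $p_a$ be the density of $N(a,s^2I/d)$. Take a Poisson process of points $(z,t)\in\mathbb R^d\times\mathbb R_+$ with Lebesgue intensity, and give the points independent uniform $\ell$-bit labels. The encoder selects the point with the smallest score $t/p_a(z)$. It returns the first component $Z$ and uses the label as the tag. The pairs $(z,t/p_a(z))$ have intensity $p_a(z)\,dz\,dt$. Hence $Z\sim p_a$, and the smallest score is a standard exponential variable.

Among the points with the given label, the decoder selects the one with the smallest score $t/p_{a'}(z)$. Put

$$D=\frac{d\|a-a'\|^2}{2s^2}\le\frac{221d}K,\qquad l=\ln(300T).$$

The variable $\ln(p_a(Z)/p_{a'}(Z))$ has distribution $N(D,2D)$, so it exceeds $2D+l$ with probability at most $e^{-l}$. Therefore the decoder score of the correct point is at most $e^{2D+2l}$, except with probability $2e^{-l}$.

The expected number of points with decoder score at most $e^{2D+2l}$ is $e^{2D+2l}$. Each incorrect point has the given label with probability $2^{-\ell}$. Taking $\ell=\lceil(442d/K+3l)/\ln2\rceil$ makes the total failure probability at most $3e^{-l}$. □

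Algorithm 1 is the basic routine. Its inputs are a reference point $y$, a vector $u$ with $\|u\|\le2r_0$, and a weight $\tau\in[\tau_0,\Lambda]$.

---

**Algorithm 1** Two passes with shared noise

**Initialization:** Read from the seed disjoint, uniformly random mini-batches $S_0,\dots,S_{T-1}$ of size $M$, and an independent code for each of them. For each $i\in S_t$, read an independent vector $w_i$ distributed as a sum of $M-t$ independent samples from $\mathcal D$. Set $\alpha=\gamma/\tau$ and $J_0=X_0=0$, and write

$$g_t(x)=\frac1M\sum_{i\in S_t}\nabla f_i(y+x+w_i)+\tau x.$$

**First pass:** For $t=0,\dots,T-1$:

1. Compute $a_t=\alpha g_t(J_t)$.
2. Encode $a_t$ to obtain $Z_t$, and store only its tag.
3. Update $J_{t+1}=J_t-a_t+Z_t$.

**Second pass:** For $t=0,\dots,T-1$:

1. Compute $a_t'=\alpha g_t(X_t)-\gamma u$.
2. Decode $Z_t$ from $a_t'$ and its tag.
3. Update $X_{t+1}=X_t-a_t'+Z_t$.

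**Output:** $X_T-J_T$.

---

We amplify success probabilities by *median selection* [24]. Suppose that each of $N$ independent estimates lies within $\varepsilon$ of a target with probability at least $2/3$. Select the estimate that is the center of the smallest ball containing more than half of the estimates. By Hoeffding's inequality, it lies within $3\varepsilon$ of the target except with probability $e^{-N/18}$.

Let $\mathrm{Prox}(y,u,\tau)$ be the result of median selection from independent runs of Algorithm 1.

Let $W$ be a sum of $M$ independent samples from $\mathcal D$, and define $F(\omega)=\mathbb E f(\omega+W)$. One pass gives the unbiased estimate $\frac1n\sum_i\nabla f_i(y+W_i)$ of $\nabla F(y)$, where the $W_i$ are independent copies of $W$. Let $\mathrm{Grad}(y)$ be the result of median selection from averages of a sufficiently large constant number of these estimates.

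Algorithm 2 combines the routines. Its first procedure is a form of recursive regularization [25], and its main iteration is the linear coupling scheme of [26].

---

**Algorithm 2** One stage of TRGA

**Procedure** $\mathrm{Polish}(y,u,\tau)$. Set $u_0=u$. For $l=0,\dots,\log_2(\Lambda/\tau)$, compute

$$\hat\delta_l=\mathrm{Prox}(y,u_l,2^l\tau),\qquad u_{l+1}=(u_l+\hat\delta_l)/2.$$

Return the last $\hat\delta_l$.

**Procedure** $\mathrm{Solve}(c)$. Set $y=c$. For $\tau=\Lambda,\Lambda/2,\dots,\tau_0$, repeat the following steps.

1. Compute $v=c-y-\mathrm{Grad}(y)/\tau$. If $\|v\|\le8\rho$, end the repetition for this $\tau$.
2. Set $u=v\min\{1,r_0/\|v\|\}$ and replace $y$ by $y+\mathrm{Polish}(y,u,\tau)$.

Return $y$.

**Initialization:** Given $\omega$ and $\Delta$, set $x_0=z_0=\omega$ and $Q=\lceil40q\rceil$. Let $\Pi$ be the projection onto the ball of radius $\sqrt{2\Delta/\lambda}$ around $\omega$.

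**Iteration:** For $k=0,\dots,Q-1$, compute

$$c_k=\frac{z_k+qx_k}{1+q},\qquad x_{k+1}=\mathrm{Solve}(c_k),\qquad z_{k+1}=\Pi\Big(z_k-\frac q4(c_k-x_{k+1})\Big).$$

**Output:** $\frac1Q\sum_{k=1}^Qx_k$.

---

### 3.2 The convergence analysis of TRGA

We use the following assumptions.

**Assumption 1** Each $f_i$ is convex on $\mathbb R^d$ with a $\Lambda$-Lipschitz gradient, and $f$ is $\lambda$-strongly convex. Both constants are known.

**Assumption 2** A bound $G\ge\max_i\|\nabla f_i(0)\|$ is known.

**Assumption 3** $n\ge\kappa$.

Since $KMT^{3/2}=\tilde O(K^{9/2})$ and $r_0/\rho=900qr_0/(s\sqrt{8KM})$, for large $\kappa$ we have

$$n\ge2KMT^{3/2},\qquad 8\rho\le r_0\le\kappa\rho. \tag{6}$$

The function $F$ is convex with a $\Lambda$-Lipschitz gradient. Jensen's inequality and smoothness give

$$f\le F\le f+\Lambda Ms^2/2=f+\Delta/16. \tag{7}$$

We work in exact arithmetic until the proof of Theorem 1. The next lemma is the maximal correlation inequality of Dembo, Kagan and Shepp [27].

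**Lemma 2** *Let $Y$ be a square-integrable vector function of the sum of $N$ independent, identically distributed vectors. The variance of the conditional expectation of $Y$ given the first $t$ vectors is at most $(t/N)\,\mathbb E\|Y\|^2$.*

**Proof** Use the orthogonal Hoeffding decomposition $Y-\mathbb EY=\sum_{I\ne\emptyset}Y_I$. By symmetry, $\mathbb E\|Y_I\|^2$ depends only on $|I|$. Conditioning keeps the terms with $I\subseteq\{1,\dots,t\}$. Among the sets of size $k\ge1$, these form a fraction $\binom tk/\binom Nk\le t/N$. □

We first analyze Algorithm 1 as if every decoding were correct. Put $\zeta_t=Z_t-a_t$. Once all mini-batches, all $w_i$ and the earlier codes are fixed, $a_t$ is fixed. By Lemma 1(i), the $\zeta_t$ are therefore independent samples from $\mathcal D$, independent of the mini-batches and the $w_i$. Moreover, $J_t=\sum_{j<t}\zeta_j$.

Define

$$\psi_i(\delta;z)=f_i(y+z+\delta)-f_i(y+z)-\langle\nabla f_i(y+z),\delta\rangle.$$

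As a function of $\delta$, this is convex and $\Lambda$-smooth, with minimum value zero at the origin. Thus

$$\|\nabla\psi_i(\delta;z)\|^2\le2\Lambda\psi_i(\delta;z),\qquad \|\nabla\psi_i(\delta;z)\|\le\Lambda\|\delta\|. \tag{8}$$

With $w$ a fresh sum of $M-t$ samples from $\mathcal D$, set

$$\hat\phi_t(\delta)=\frac1M\sum_{i\in S_t}\psi_i(\delta;J_t+w_i),\qquad \phi_t(\delta)=\frac1n\sum_{i=1}^n\mathbb E_w\,\psi_i(\delta;J_t+w).$$

For fixed $\delta$, the sequences $\phi_t(\delta)$ and $\nabla\phi_t(\delta)$ are martingales. The initial function is

$$\phi_0(\delta)=F(y+\delta)-F(y)-\langle\nabla F(y),\delta\rangle.$$

Let $\hat\Phi_t$ and $\Phi_t$ be obtained by adding $\frac\tau2\|\delta-u\|^2$ to $\hat\phi_t$ and $\phi_t$. The difference $\delta_t=X_t-J_t$ satisfies

$$\delta_{t+1}=\delta_t-(a_t'-a_t)=\delta_t-\alpha\nabla\hat\Phi_t(\delta_t). \tag{9}$$

In particular, $\delta_{t+1}$ does not depend on $\zeta_t$. Since $\alpha(\Lambda+\tau)\le1$, the map in (9) is a $(1-\gamma)$-contraction. It sends $0$ to $\gamma u$, so $\|\delta_t\|\le\|u\|$ for all $t$.

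The following lemma shows that all steps are short enough to be decoded.

**Lemma 3** *With probability at least $0.94$, we have $\|a_t'-a_t\|\le20\gamma\|u\|$ for all $t<T$.*

**Proof** Write $r=\|u\|$. Let $\mathcal F_t$ be generated by the mini-batches, the vectors $w_i$ and the noises of the steps before $t$. Put

$$v_t=\nabla\Phi_t(\delta_t),\qquad \xi_t=\nabla\hat\Phi_t(\delta_t)-v_t.$$

Given $\mathcal F_t$, the set $S_t$ is a uniform subset of the $n-tM\ge n/2$ unused indices. By (8) and (6), the conditional mean of $\xi_t$ has norm at most $2\Lambda rMT/n\le\tau_0r/\sqrt T$. Sampling without replacement does not increase variance, so (8) also gives

$$\mathbb E[\|\xi_t\|^2\mid\mathcal F_t]\le\frac{4\Lambda}M\phi_t(\delta_t)+\frac{\tau_0^2r^2}T\le\frac{\tau\Phi_t(\delta_t)+\tau^2r^2}T. \tag{10}$$

The last inequality uses $4\Lambda/M\le\tau_0/T$.

Smoothness gives $\Phi_t(\delta_{t+1})\le\Phi_t(\delta_t)+\frac\alpha2\|\xi_t\|^2$. Averaging over $\zeta_t$ gives $\mathbb E\Phi_{t+1}(\delta_{t+1})=\mathbb E\Phi_t(\delta_{t+1})$. Starting from $\Phi_0(0)=\tau r^2/2$, induction with (10) yields

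$$\mathbb E\Phi_t(\delta_t)\le\Big(\frac12+\frac{\gamma t}T\Big)\tau r^2\le\tau r^2,\qquad \mathbb E\|\xi_t\|^2\le\frac{2\tau^2r^2}T. \tag{11}$$

Next put $v_t'=\nabla\Phi_t(\delta_{t+1})$. Cocoercivity and $\alpha(\Lambda+\tau)\le1$ imply

$$\|v_t'-v_t\|^2\le-\langle v_t'-v_t,\,v_t+\xi_t\rangle.$$

Consequently,

$$\|v_t'\|^2-\|v_t\|^2\le-\|v_t'-v_t\|^2-2\langle v_t'-v_t,\xi_t\rangle\le\|\xi_t\|^2.$$

With respect to $\zeta_t$, the vector $v_{t+1}$ has mean $v_t'$. Apply Lemma 2 to one of the remaining $M-t$ summands. Together with (8), it bounds the variance of $v_{t+1}$ by $2\Lambda\phi_t(\delta_{t+1})/(M-t)$. By (11) and $M-t\ge M/2$, the expectation of this bound is at most $\tau^2r^2/T$.

Thus $\mathbb E[\|v_{t+1}\|^2\mid\mathcal F_t]\le\|v_t\|^2+c_t$, where $c_t\ge0$ and $\mathbb Ec_t\le3\tau^2r^2/T$. Since $\|v_0\|=\tau r$, the expectation of $\|v_t\|^2$ at any stopping time $t\le T$ is at most $4\tau^2r^2$. Markov's inequality and (11) now give

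$$\mathbb P\big(\max_t\|v_t\|>10\tau r\big)\le0.04,\qquad \mathbb P\big(\max_t\|\xi_t\|>10\tau r\big)\le0.02.$$

The conclusion follows from $a_t'-a_t=\alpha(v_t+\xi_t)$. □

**Lemma 4** *Let $\|u\|\le r\le2r_0$, and let $\delta_*$ minimize $\phi_0(\delta)+\frac\tau2\|\delta-u\|^2$. For $\beta\in(0,1/2)$, each of the following bounds is achieved with probability at least $1-\beta$ in $O(\log(1/\beta))$ passes:*

$$\tau\|\mathrm{Prox}(y,u,\tau)-\delta_*\|\le10\theta\Big(\tau_0r+\sqrt{2\tau_0\phi_0(\delta_*)}\Big), \tag{12}$$

$$\|\mathrm{Grad}(y)-\nabla F(y)\|\le\tau_0\rho. \tag{13}$$

**Proof** The contraction property of (9) gives

$$\|\delta_{t+1}-\delta_*\|\le(1-\gamma)\|\delta_t-\delta_*\|+\alpha\|\nabla\hat\phi_t(\delta_*)-\nabla\phi_0(\delta_*)\|.$$

The point $\delta_*$ is deterministic, and $S_t$ is uniform and independent of $J_t$. Separating the sampling variance from the variance due to $J_t$, and using (8) and Lemma 2, we get

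$$\mathbb E\|\nabla\hat\phi_t(\delta_*)-\nabla\phi_0(\delta_*)\|^2\le\frac{1+t}M\,2\Lambda\phi_0(\delta_*)\le2\theta^2\tau_0\phi_0(\delta_*).$$

Also $\|\delta_*\|\le r$ and $(1-\gamma)^T\le\theta/K\le\theta\tau_0/\tau$. Minkowski's inequality therefore gives

$$\tau\big(\mathbb E\|\delta_T-\delta_*\|^2\big)^{1/2}\le\theta\Big(\tau_0r+\sqrt{2\tau_0\phi_0(\delta_*)}\Big).$$

The error exceeds three times this bound with probability at most $1/9$.

In the run with correct decodings, $(a_t,a_t')$ is independent of the $t$-th code. Lemmas 1 and 3 show that the actual run agrees with this run except with probability $0.07$. Median selection proves (12), even with $9$ in place of $10$.

The one-pass estimate of $\nabla F(y)$ has variance at most $\Lambda^2Ms^2/n\le\lambda\Delta/8$, by Assumption 3. Averaging a constant number of estimates and applying median selection proves (13). □

In Lemmas 5–7 we assume that all calls satisfy (12) and (13). The first of them converts a small distance into a small gradient.

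**Lemma 5** *If $\|u\|\le r_0$, then $\hat\delta=\mathrm{Polish}(y,u,\tau)$ satisfies*

$$\|\nabla\phi_0(\hat\delta)+\tau(\hat\delta-u)\|\le\tau\|u\|/5.$$

**Proof** Write $r=\|u\|$, $\tau^{(l)}=2^l\tau$ and $\theta'=50\theta$. Let $\delta_l^*$ be the exact minimizer in the $l$-th call. Put

$$e_l=\|\hat\delta_l-\delta_l^*\|,\qquad b_l=\nabla\phi_0(\delta_l^*)=\tau^{(l)}(u_l-\delta_l^*).$$

A proximal map and the identity minus that map are both nonexpansive. Hence $\|\delta_0^*\|\le r$ and $\|b_0\|\le\tau r$. Replacing $u_{l+1}$ by $(u_l+\delta_l^*)/2$ would make $\delta_l^*$ the next exact minimizer. Therefore

$$\|\delta_{l+1}^*-\delta_l^*\|\le e_l/2,\qquad \|b_{l+1}-b_l\|\le\tau^{(l)}e_l.$$

We prove $\tau^{(l)}e_l\le\theta'\tau r$ by induction. If this holds for all earlier indices, then

$$\|\delta_l^*-\delta_0^*\|\le\theta'r,\qquad \|b_l-b_0\|\le l\theta'\tau r,\qquad \|u_l\|\le2r.$$

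Convexity gives $\phi_0(\delta_l^*)\le\langle b_l,\delta_l^*\rangle\le4\tau r^2$. Thus (12) yields $\tau^{(l)}e_l\le10(2+\sqrt8)\theta\tau r\le\theta'\tau r$.

At the last index, $\tau^{(l)}=\Lambda$. Since $b_0+\tau(\delta_0^*-u)=0$, the norm in the statement is at most

$$\Lambda e_l+\|b_l-b_0\|+\tau e_l+\tau\|\delta_l^*-\delta_0^*\|\le(l+3)\theta'\tau r\le\tau r/5.\qquad\square$$

Let $p_\tau(c)$ minimize $F(x)+\frac\tau2\|x-c\|^2$, and write $p(c)=p_{\tau_0}(c)$.

**Lemma 6** *The point $y=\mathrm{Solve}(c)$ satisfies*

$$\|\nabla F(y)+\tau_0(y-c)\|\le9\tau_0\rho. \tag{14}$$

*The procedure makes $O\big((\|c-p(c)\|/r_0+\log\kappa)\log\kappa\big)$ calls of Grad and Polish.*

**Proof** Put $R_\tau(y)=c-y-\nabla F(y)/\tau$. By (13), $\|v-R_\tau(y)\|\le\rho$. Each repetition therefore ends with $\|R_\tau(y)\|\le9\rho$, which gives (14).

When an update is made, $\|u\|\ge8\rho$. Lemma 5, even with $1/4$ in place of $1/5$, gives

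$$\|R_\tau(y+\hat\delta)\|\le\|v\|-\|u\|+\rho+\frac{\|u\|}4\le\|R_\tau(y)\|-\frac{\|u\|}2.$$

Moreover, $\|u\|\ge\frac89\min\{r_0,\|R_\tau(y)\|\}$. A repetition that starts with residual norm $R$ thus takes $O(R/r_0+\log\kappa)$ steps.

Initially $\|R_\Lambda(c)\|\le2\|c-p(c)\|$. For each later value of $\tau$, we start with $\|R_{2\tau}(y)\|\le9\rho$, and hence $\|y-p_{2\tau}(c)\|\le9\rho$. The distance $\|c-p_\tau(c)\|$ is nonincreasing in $\tau$, and $R_\tau(y)=2R_{2\tau}(y)-(c-y)$. So the starting residual is at most $27\rho+\|c-p(c)\|$. Summing over $\tau$ completes the proof. □

**Lemma 7** *If $f(\omega)-f_*\le\Delta$, then the output $\omega^+$ of Algorithm 2 satisfies $f(\omega^+)-f_*\le\Delta/3$. In addition,*

$$\sum_{k<Q}\|c_k-p(c_k)\|^2\le41\Delta/\tau_0.$$

**Proof** Define $E(c)=\min_x\{F(x)+\frac{\tau_0}2\|x-c\|^2\}$. This function is convex and $\tau_0$-smooth, and $f_*\le E\le f+\Delta/16$ by (7). Put

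$$g_k=\nabla E(c_k)=\tau_0(c_k-p(c_k)),\qquad \hat g_k=\tau_0(c_k-x_{k+1}).$$

By (14), $\|\hat g_k-g_k\|\le e$, where $e=\sqrt{\lambda\Delta}/100$. Convexity and $z_k-c_k=q(c_k-x_k)$ give

$$q(E(c_k)-E(x_k))+E(c_k)-E(\omega_*)\le\langle g_k,z_k-\omega_*\rangle.$$

The projection ball contains $\omega_*$. Writing $D_k=\|z_k-\omega_*\|^2$, the update of $z_k$ gives

$$\langle g_k,z_k-\omega_*\rangle\le\frac{2\tau_0}q(D_k-D_{k+1})+\frac q{4\tau_0}(\|g_k\|^2+e^2)+2e\sqrt{2\Delta/\lambda}.$$

Smoothness gives $E(x_{k+1})\le E(c_k)-(\|g_k\|^2-e^2)/(2\tau_0)$. Combining these three inequalities, we obtain

$$E(c_k)-f_*+\frac q{4\tau_0}\|g_k\|^2\le q(E(x_k)-E(x_{k+1}))+\frac{2\tau_0}q(D_k-D_{k+1})+\frac\Delta{10}.$$

Now sum over $k$, using $D_0\le2\Delta/\lambda$ and $\tau_0=q^2\lambda$:

$$\sum_{k<Q}(E(c_k)-f_*)+\frac q{4\tau_0}\sum_{k<Q}\|g_k\|^2\le6q\Delta+\frac{Q\Delta}{10}\le\frac{Q\Delta}4. \tag{15}$$

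Both sums are nonnegative and $Q\le41q$, which proves the second assertion. Finally, (14) and strong convexity give $f(x_{k+1})\le F(x_{k+1})\le E(c_k)+e^2/(2\tau_0)$. The first assertion follows from (15) and Jensen's inequality. □

We can now state the convergence rate. Write $\mathcal L=\log_2(2+G^2/(\lambda\epsilon))$.

**Theorem 1** *Suppose that Assumptions 1–3 hold, and let $\epsilon>0$. Put $a=3/7$ for Option I and $a=2/5$ for Option II. For an absolute constant $C$, TRGA can be implemented as an incremental algorithm with*

$$O\big(\kappa^{a}\mathcal L\log^C(2\kappa\mathcal L)\big)\ \text{passes}\quad\text{and}\quad O\big((d+\kappa^{1-2a})\mathcal L\log^C(2nd\mathcal L)\big)\ \text{bits},$$

*whose output satisfies $f(\omega)-f_*\le\epsilon$ with probability at least $9/10$. Option I uses a number of arithmetic operations polynomial in $n$, $d$ and $\mathcal L$.*

**Proof** *Passes.* Start from $\omega=0$ and $\Delta=G^2/(2\lambda)$. Halve $\Delta$ after each stage until $\Delta\le\epsilon$. There are $O(\mathcal L)$ stages.

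Lemma 7, the Cauchy–Schwarz inequality and $\Delta/\tau_0=8KMs^2$ give

$$\sum_{k<Q}\frac{\|c_k-p(c_k)\|}{r_0}=\begin{cases}O(\sqrt{qKM})&\text{(Option I)},\\ O(\sqrt{qM})&\text{(Option II)}.\end{cases}$$

In Option I we have $KM=\tilde O(K^3)$ and $q=\Theta(K^3)$. In Option II we have $M=\tilde O(K^2)$ and $q=\Theta(K^2)$. In both cases Lemma 6 bounds the number of calls of Prox and Grad in a stage by $q$ times a power of $\log\kappa$, and $q=\Theta(\kappa^a)$.

Choose $\beta$ in Lemma 4 to be one tenth of the reciprocal of the resulting bound on the total number of calls. Stop the algorithm if that bound is exceeded. A union bound gives the stated success probability.

*Rounding.* Store gradients divided by the current weight $\tau$, and round each stored vector with Euclidean error at most

$$\nu=(n\kappa)^{-C'}\sqrt{\epsilon/\lambda},$$

where $C'$ is a large absolute constant. Lemma 1(i) applies to the rounded $a_t$, so the noises $\zeta_t$ keep their exact joint distribution.

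Compare the rounded run with recursion (9) driven by these same noises. Each step has an additive error $O(M\nu)$. By contraction, the outputs and the differences $a_t'-a_t$ change by $O(MT\nu)$. This is absorbed by the margin between $20$ and $21$ in the decoding radius. It is also absorbed by the margin between $9$ and $10$ in (12), which is used only with $r\ge8\rho$.

Rounding $u_{l+1}$ is equivalent to perturbing $\hat\delta_l$ by $2\nu$. Rounding in Solve is absorbed by the margin between $1/5$ and $1/4$ in Lemma 6. The error in Grad is $O(n\Lambda\nu)$, which can be included in (13). Rounding in the main iteration adds less than $\Delta/1000$ to each one-step inequality in Lemma 7, where the error terms bounded by $\Delta/10$ are in fact below $0.095\Delta$. Thus every stage still halves $\Delta$.

*Memory.* By (15) and the residual bounds in Lemma 6, all iterates of Algorithm 2 have norm at most $(n\kappa)^{O(1)}G/\lambda$. By Markov's inequality, the same holds for all vectors stored in one run of Algorithm 1, or in one averaged gradient estimate, except with probability $0.01$. A run that exceeds this range returns zero. Its total failure probability remains below $1/3$.

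Each vector therefore needs $O(d(\mathcal L+\log(2nd)))$ bits. At any time we store $O(\log(1/\beta))$ vectors, some counters, and the $T$ tags of one run. By Lemma 1, the tags occupy $O((d+K\log T)\log T\log2d)$ bits. Since $K\le\kappa^{1-2a}$, the memory bound follows. Lemma 1 also gives the running time of Option I. □

## 4 Lower bounds

Both lower bounds use one family of functions. It combines Nemirovski's chain [28] with a wall that hides the chain from inaccurate queries, in the spirit of [19]. We add large linear terms with sum zero to the components, so that a useful gradient cannot be extracted without memory.

### 4.1 The hard functions

Let $N\ge2$ and $A\in\{1,N\}$, and put $\vartheta=1/(4N^2)$ and $R^2=5N^3$. Given orthonormal vectors $v_1,\dots,v_N$, write $x^{(k)}=\langle v_k,x\rangle$. Let $\Pi_j$ be the projection onto the orthogonal complement of $v_1,\dots,v_j$. For $1\le j\le N$ define

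$$W_j(x)=\|x\|^2-\sum_{k\le j}(|x^{(k)}|-\vartheta)_+^2,$$

$$\varphi_j(x)=\max\Big\{\max_{k\le j}(-x^{(k)}-k),\ \ AW_j(x)-3N,\ \ 2A(\|x\|^2-R^2)\Big\},$$

$$h_j(x)=\min_p\{\varphi_j(p)+2A\|x-p\|^2\}.$$

The function $W_j$ is $\|\Pi_jx\|^2$ plus nonnegative Huber functions of $x^{(1)},\dots,x^{(j)}$. Hence all these functions are convex, and $h_j$ is $4A$-smooth. Denote the minimizer in the definition of $h_j$ by $p_j(x)$. We say that $x$ *opens gate $j$* if $\varphi_j(p_j(x))\le-j-1/2$.

For vectors $b_i$ with $\sum_ib_i=0$, set

$$f_i(x)=h_N(x)+\frac\lambda2\|x\|^2+\langle b_i,x\rangle,\qquad \lambda=\frac1{8N^2}. \tag{16}$$

Assumption 1 holds with $\Lambda/\lambda\le33AN^2$. The point $\bar x=2N\sum_kv_k$ has $W_N(\bar x)\le1$ and $\varphi_N(\bar x)\le-2N$. It follows that

$$-3N\le f_*\le-7N/4,\qquad f(0)\le0. \tag{17}$$

**Lemma 8** *The following statements hold.*

*(i) If $\|x\|\ge4R$, then $x$ opens no gate, $h_j(x)>0$ and $\nabla h_j(x)=2Ax$. For every $x$, the vector $\nabla h_j(x)-2Ax$ has norm at most $8AR$ and lies in the span of $x,v_1,\dots,v_j$.*

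*(ii) If $x$ opens gate $j$, then $x^{(j)}\ge1/4$. If also $A=N$, then $x^{(j)}\ge\|\Pi_{j-1}x\|/14$.*

*(iii) If $x$ does not open gate $j$ and $|x^{(k)}|<\vartheta$ for all $k>j$, then $\nabla h_N(x)=\nabla h_j(x)$ and $h_N(x)>-j-1/2$.*

**Proof** Write $p=p_j(x)$. The vector $\nabla h_j(x)=4A(x-p)$ is a convex combination of the vectors $-v_k$ with $k\le j$, $A\nabla W_j(p)$ and $4Ap$. In particular,

$$\Pi_jx=c\,\Pi_jp\quad\text{for some }c\in[1,2]. \tag{18}$$

This proves the assertion about the span.

If $\|x\|\ge4R$, the last term of $\varphi_j$ is positive and strictly largest at $x/2$, so $p=x/2$. The map $\nabla h_j(x)-2Ax$ is $2A$-Lipschitz and vanishes outside the ball of radius $4R$. This proves (i).

If $x$ opens gate $j$, then $p^{(j)}\ge1/2$. Each vector in the convex combination above has $v_j$-component at least $-1$. Hence $x^{(j)}\ge1/2-1/(4A)\ge1/4$. For $A=N$ we also have $\|\Pi_jp\|^2\le W_j(p)\le3$. By (18),

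$$\|\Pi_{j-1}x\|^2\le(x^{(j)})^2+12\le193\,(x^{(j)})^2,$$

which proves (ii).

In case (iii), (18) gives $|p^{(k)}|<\vartheta$ for $k>j$. Thus $W_N=W_j$ near $p$, and the additional affine terms of $\varphi_N$ are strictly below $\varphi_j$ there. So $\varphi_N=\varphi_j$ near $p$, and convexity gives $p_N(x)=p$. □

We compare an algorithm with an *ideal run*, in which the oracle keeps a counter $j$, initially $1$. On a query $(i,x)$, the oracle first increases $j$ by one if $x$ opens gate $j$. It then returns $\nabla h_j(x)+\lambda x+b_i$. The output is treated as one last query, and the run stops if the counter exceeds $N$.

Call the run *regular* if every query $x$ with $\|x\|<4R$, made when the counter is $j$, satisfies $|x^{(k)}|<\vartheta$ for all $k>j$. By Lemma 8(ii), such a query cannot open gate $j+1$. Therefore a regular run whose counter stays at most $N$ equals the real run on (16). By Lemma 8 and (17), its output satisfies

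$$f(x)-f_*>N/2\ge(f(0)-f_*)/6. \tag{19}$$

### 4.2 Arbitrary algorithms

**Theorem 2** *There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge C$, $n\ge2$ and $d\ge C\kappa^{7/3}\log(n\kappa)$. Suppose that a $B$-bit incremental algorithm makes*

$$P\le\frac{c\,\kappa^{1/3}}{1+B/d}$$

*passes. Then there is a problem satisfying Assumptions 1 and 2, with $\Lambda/\lambda\le\kappa$, on which its error exceeds $\epsilon$ with probability at least $2/3$. Here $\lambda,\Lambda,G,\epsilon$ depend only on $n$ and $\kappa$, and they satisfy $\epsilon\ge(f(0)-f_*)/6$ and $G^2/(\lambda\epsilon)\le Cn\kappa^2$.*

**Proof** Take $A=N=\lfloor(\kappa/33)^{1/3}\rfloor$ and $\epsilon=N/2$. Let $V=(v_1,\dots,v_N)$ be a uniformly random orthonormal family. Independently, let $z_1,\dots,z_n$ be standard Gaussian vectors with average $\bar z$, and put

$$b_i=\sigma(z_i-\bar z),\qquad \sigma^2=n(8AR)^2/d.$$

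With probability at least $0.9$, every $\|b_i\|$ is at most $16AR\sqrt n$. On this event we may take $G=24AR\sqrt n$. Fix the seed of the algorithm.

We use the spherical cap bound [29]: if $v$ is uniform on the unit sphere of $\mathbb R^D$ and $u$ is a fixed unit vector, then $\mathbb P(\langle v,u\rangle\ge t)\le e^{-Dt^2/2}$ for $t\ge0$.

*Regularity.* The event that the counter equals $j$ before a given query is determined by $v_1,\dots,v_j$ and the $b_i$. On that event, so is the query. Each later $v_k$ is conditionally uniform on the unit sphere of a space of dimension at least $d/2$. There are at most $nN$ queries, so the run is irregular with probability at most

$$2nN^2\exp\big(-d\vartheta^2/(64R^2)\big)\le0.1.$$

*Progress in a window.* Divide each pass into at most three windows of at most $n/2$ slots. Fix a window, a starting state and a starting counter $j$, without conditioning on their being reached. Run the window from these values, and abort it if an index repeats. Let $\mathcal B$ be the event that gates $j,\dots,j+k-1$ are opened, where $k=\lceil2000(2+B/d)\rceil$.

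Given $V$, exchangeability shows that the linear terms, in their order of use, have the same law as $b_1,\dots,b_w$, where $w=\lfloor n/2\rfloor$. We append unused terms if necessary. This law has covariance $\sigma^2(I_w-\mathbf 1\mathbf 1^T/n)\otimes I_d$. Its density is at most $2^{d/2}$ times the density of independent $N(0,\sigma^2I)$ vectors. We pass to such independent vectors at the cost of this factor.

Subtract the known vector $(2A+\lambda)x_t$ from the $t$-th answer, and call the result $Y_t$. By Lemma 8(i), $Y_t$ is a fresh $N(0,\sigma^2I)$ vector plus a shift of norm at most $8AR$. The shift is determined by $V$ and the earlier answers.

Let $\mathbb Q$ be the law under which all shifts are zero. The Gaussian likelihood ratio with respect to $\mathbb Q$ has second moment at most $\exp(n(8AR)^2/\sigma^2)=e^d$. The Cauchy–Schwarz inequality gives

$$\mathbb P(\mathcal B)\le2^{d/2}e^{d/2}\,\mathbb Q(\mathcal B)^{1/2}.$$

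Under $\mathbb Q$ the queries are independent of $V$. Expose $v_1,v_2,\dots$ in order. Lemma 8(ii) and the cap bound give

$$\mathbb Q(\mathcal B)\le(ne^{-d/784})^k\le e^{-kd/1000}.$$

Hence $\mathbb P(\mathcal B)\le e^{d-kd/2000}\le e^{-d-B}$.

*Union bound.* There are at most $3N$ windows, $N$ counters and $2^B$ states. With probability at least $0.9$, none of the corresponding events $\mathcal B$ occurs. The final counter is then at most $3Pk+2\le N$, provided that $c$ is small.

With probability at least $0.7$, the bound on $G$ and inequality (19) therefore both hold. Averaging over the seed gives a fixed problem with the stated properties. □

### 4.3 Linear-span methods

A *linear-span method with $m$ vectors* evaluates each gradient at most once per pass and carries $m$ vectors between passes, initially zero. Every query, every newly stored vector and the output is a linear combination of the stored vectors and the gradients already received in the current pass.

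The coefficients and the sample order are arbitrary, and may even depend on the whole problem. The class contains reshuffled SGD with momentum, Nesterov's method, and conjugate gradient recursions with any step sizes and conjugate parameters.

**Theorem 3** *Let $m\ge1$, let $\kappa$ exceed an absolute constant, and let $d\ge n+\sqrt\kappa$. There is a problem satisfying Assumption 1, with $\Lambda/\lambda\le\kappa$, on which every linear-span method with $m$ vectors needs $\Omega(\sqrt\kappa/m)$ passes to reach an error $\epsilon\ge(f(0)-f_*)/6$. For this problem $\mathcal L=O(m\log\kappa+\log n)$.*

**Proof** Take $A=1$, $N=\lfloor\sqrt{\kappa/33}\rfloor$ and $\epsilon=N/2$. We may assume $m\le N$. Choose orthonormal vectors $v_1,\dots,v_N,e_1,\dots,e_n$, and put $b_i=\sigma(e_i-\frac1n\sum_le_l)$.

By Lemma 8(i) and induction, a query made when the counter is $j$ has $x^{(k)}=0$ for all $k>j$. The run is therefore regular. By (19), it suffices to show that a pass opens at most $m+1$ gates.

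Suppose that queries $x_0,\dots,x_{m+1}$ in one pass open gates $j,\dots,j+m+1$. The matrix $(x_l^{(j+k)})_{0\le l,k\le m+1}$ is triangular. Its diagonal entries are at least $1/4$, and its rows have norm at most $4R$. With $R'=4R\sqrt{m+2}$, its smallest singular value is at least

$$\varepsilon_0=4^{-(m+2)}(R')^{-(m+1)}.$$

The $t$-th answer in the pass is a multiple of the query plus $b_{i_t}+u_t$, where $\|u_t\|\le8R$. By induction, each $x_l$ is a combination of the $m$ stored vectors and the vectors $b_{i_t}+u_t$. Imposing $m+1$ linear conditions, we find a unit vector $\mu\in\mathbb R^{m+2}$ such that

$$x=\sum_l\mu_lx_l=\sum_tc_t(b_{i_t}+u_t),\qquad \sum_tc_t=0.$$

The indices $i_t$ are distinct, so $\|\sum_tc_tb_{i_t}\|=\sigma\|c\|$. For $\sigma\ge16R\sqrt n$, the bound $\|x\|\le R'$ implies $\|c\|\le2R'/\sigma$. The projection of $x$ onto the span of the $v_k$ thus has norm at most $16RR'\sqrt n/\sigma$.

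The singular value bound makes this norm at least $\varepsilon_0$. Taking $\sigma=32RR'\sqrt n/\varepsilon_0$ gives a contradiction, and also gives the bound on $\mathcal L$. □

When $m$ is polylogarithmic in $\kappa$ and $n\ge\kappa$, Theorem 1 solves these same problems in $\tilde O(\kappa^{2/5})$ passes with $\tilde O(d)$ bits.

## 5 Conclusion

We have shown that, for $n\ge\kappa$, variance reduction can improve on Nesterov's method without a gradient table and without evaluating any sample twice in a pass. TRGA takes $\tilde O(\kappa^{2/5})$ passes, or $\tilde O(\kappa^{3/7})$ passes in polynomial time. Its working memory is nearly linear in $d$ when $d\ge\kappa^{1/5}$. In high dimension, linear-span methods with polylogarithmically many vectors cannot improve the exponent $1/2$, and no algorithm with nearly linear memory can go below $1/3$.

The results are asymptotic. The constants are large, the algorithm relies on a rereadable random seed, and we make no claim about practical speed. The main open problem is to determine the optimal exponent in $[1/3,2/5]$. It would also be useful to find an efficient code with the tag length of Option II.
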